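\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newenvironment{pf}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Price Competition and Service Differentiation with Many Identical Servers and Heterogeneous Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers differ in their aversion to delay, welfare can be improved by running identical servers at different prices and congestion levels. We ask whether competing providers can sustain such an arrangement. There are $N$ identical servers with a smooth convex delay function, each priced by its own provider. Demand is inelastic and proportional to $N$, and delay sensitivities have a smooth positive density on a compact interval of positive numbers. From one linear differential equation we construct a function $\Gamma$ of two variables whose sign settles the question for all large $N$, apart from a borderline case. If $\Gamma$ is negative off the diagonal, there is exactly one pure price equilibrium up to relabelling. It has $N$ distinct prices, each within $O(1/N)$ of the Pigouvian toll, and its social cost is within a factor $1+O(1/N^2)$ of the minimum. If $\Gamma$ is positive anywhere, there is no pure equilibrium. Both cases occur: with $M/M/1$ queues and uniformly distributed sensitivities, large markets have a pure equilibrium in light traffic and none in heavy traffic. For affine delays and a sufficiently narrow spread of sensitivities, we prove existence for every $N\ge3$. Finally, under any sufficiently high price cap, all mixed equilibria approach the socially optimal distribution of prices as $N$ grows.
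\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns markets in which many providers sell the same congestible service. Each provider owns a server and posts an admission price. Customers weigh prices against delays, and some mind delay more than others. Cloud computing, wireless access and privately operated roads all have these features.

In such a market, price determines quality. An expensive server draws few customers, and so it is fast. A planner who sets all the prices can use this effect to separate patient customers from impatient ones, even if the servers are identical. We call this {\bf service differentiation}. Bodas, Ganesh and Manjunath~\cite{BGM} showed that the planner's optimum sorts customers by delay sensitivity and is supported by a {\bf Pigouvian toll} at each server. They closed by asking whether competing providers can sustain differentiated services. For two providers, the question goes back to Luski~\cite{Luski76}.

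The difficulty is the existence of an equilibrium. A provider that moves its price past a rival's exchanges customers with that rival. With three or more providers, this puts a convex kink in its revenue at each rival's price. First-order conditions are therefore not enough: we must also rule out a jump from any position in the price ranking to any other. Taking many providers does not remove the difficulty. In the limit, all positions earn the same revenue, so the profitability of a jump is decided by terms that vanish in the limit.

Our main contribution is to compute those terms. We assume identical servers, a smooth convex delay function, inelastic demand with a fixed mean load per server, and a smooth positive density of sensitivities on an interval $[a,b]$ with $a>0$. For large $N$, the first-order conditions have a unique solution with increasing prices. At that solution, a provider that abandons customers of sensitivity $\alpha$ for those of sensitivity $\beta$ gains $\Gamma(\alpha,\beta)/N$ to leading order, for an explicit function $\Gamma$. The error bound is small enough to cover a jump over a single rival. We obtain a criterion that decides whether a pure equilibrium exists for all large $N$, except when the maximum of $\Gamma$ is zero and is attained off the diagonal.

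The answer to the question of \cite{BGM} then depends on the market. Large markets have a pure equilibrium when delays are affine and the density is non-decreasing, however wide its support. They also have one, for any delay function, when a distribution of fixed shape is compressed into a narrow enough interval. They have none when the density has a deep enough trough. For $M/M/1$ queues and any uniform distribution, they have one at low utilization and none at high utilization.

We add two complementary results. For affine delays and narrow distributions, a differentiated equilibrium exists for every $N\geq3$. And under a sufficiently high price cap, the prices in any mixed equilibrium approach the distribution a planner would choose as $N$ grows, whatever the sign of $\Gamma$. In this sense a large market always delivers the right range of services, and the criterion determines whether each provider can hold a fixed place in that range.

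After reviewing earlier work, we describe the model and state the results in Section~\ref{sec:model}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:summary} lists limitations and open problems.

\subsection{Related Work}

Luski~\cite{Luski76} and Levhari and Luski~\cite{Levhari78} studied two competing queues whose customers have different waiting costs, and found that identical providers may charge different prices. Armony and Haviv~\cite{Armony03} considered a duopoly with finitely many customer classes. Bodas and Manjunath~\cite{BM} studied duopoly in the model of \cite{BGM}, and obtained a necessary condition for a symmetric equilibrium. Gibbens, Mason and Steinberg~\cite{GMS00} showed, in a particular duopoly model, that neither provider will divide its own capacity into the differently priced classes proposed by Odlyzko~\cite{Odlyzko99}. The differentiation we study takes place across providers. Hassin and Haviv~\cite{HH03} survey the area.

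The closest earlier work is that of Reitman~\cite{Reitman91}, on congested oligopolies with heterogeneous customers. The observation that identical firms are driven apart in price once there are more than two of them, and that this can improve efficiency, is his. Lemma~\ref{lem:distinct} below is a version of it. We know of no earlier criterion for the existence of a pure equilibrium with many such firms.

For homogeneous customers, Acemoglu and Ozdaglar~\cite{AO07} proved that pure equilibria exist for linear delays and need not exist for convex delays. Other existence theorems hold product characteristics fixed~\cite{CN91}, or postulate a demand function instead of deriving it from customers' choices of queue~\cite{AF07}. The efficiency of price-taking competition among congested facilities is a classical idea; see Knight~\cite{Knight24} and, for queues with heterogeneous customers, Lederer and Li~\cite{LL97}. Our limiting prices are of this kind. Our contribution concerns the finite game, in which providers take account of their effect on one another. We also use the standard analogy between a linearized congestion equilibrium and a network of resistors.

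\section{Model and Results}
\label{sec:model}

We use the model of \cite{BGM}, with $N$ identical servers. A server with arrival rate, or load, $\lambda$ imposes a delay $D(\lambda)$ on each of its customers. The following assumptions are in force throughout.
\begin{itemize}
\item The function $D:[0,\mu)\to[0,\infty)$, where $0<\mu\le\infty$, is smooth and convex. It has $D'>0$ on $(0,\mu)$ and tends to infinity at $\mu$. We set $D=\infty$ on $[\mu,\infty)$.
\item Customers arrive at total rate $N\rho$, where $\rho\in(0,\mu)$ is fixed. They cannot balk or observe the queues.
\item A customer's class, or delay sensitivity, $\beta$ has distribution $F$, with a smooth and strictly positive density $f$ on $[a,b]$, where $0<a<b<\infty$.
\end{itemize}
We write $h(\lambda)=\lambda D'(\lambda)$, and put $Q(u)=F^{-1}(u/\rho)$ and $A(u)=1/Q(u)$ for $0\le u\le\rho$. The inverse of $D$, extended by zero below $D(0)$, is denoted by $\Lambda$.

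An allocation splits the measure $N\rho\,dF$ into measures $\bl_1,\ldots,\bl_N$. With $\lambda_j$ the mass of $\bl_j$ and $\overline\lambda_j=\int\beta\,d\bl_j$, its social cost is $\mathcal U=\sum_j\overline\lambda_jD(\lambda_j)$. The Pigouvian toll at server $j$ is $\overline\lambda_jD'(\lambda_j)$. Given prices $c_1,\ldots,c_N\ge0$, an allocation is a Wardrop equilibrium if, for every $j$ and every $\beta$ in the support of $\bl_j$, server $j$ minimizes $c_k+\beta D(\lambda_k)$ over $k$. A Wardrop equilibrium exists at any prices~\cite[Lemma 2]{BGM}. Our first lemma describes its loads.

\begin{lemma}\label{lem:loads}
Fix $\bar c>0$. For each probability measure $\nu$ on $[0,\bar c]$, there is exactly one Lipschitz function $d=d_\nu$ such that
\begin{equation}\label{eq:schedule}
d'(s)=-A(u(s))\ \text{a.e.},\qquad u(s)=\int_{[0,s]}\Lambda(d(t))\,\nu(dt),\qquad u(\bar c)=\rho .
\end{equation}
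The map $\nu\mapsto d_\nu$ is continuous from the weak topology to the uniform norm. If $\nu$ is the empirical distribution of the prices, then $\lambda_j=\Lambda(d_\nu(c_j))$ in every Wardrop equilibrium.
\end{lemma}

The revenue $c_j\lambda_j$ of provider $j$ is thus a continuous function of the prices. A {\bf pure equilibrium} is a price vector at which no provider can increase its revenue by changing its own price.

Suppose that all servers are used, and rank them so that $c_1\le\dots\le c_N$. Put
\[
u_i=(\lambda_1+\dots+\lambda_i)/N,\qquad \beta_i=Q(u_i),\qquad g_i=c_{i+1}-c_i,\qquad d_i=D(\lambda_i).
\]
We may take server $i$ to serve the classes in $[\beta_{i-1},\beta_i]$, and \eqref{eq:schedule} becomes
\begin{equation}\label{eq:wardrop}
g_i=\beta_i(d_i-d_{i+1})\quad(1\le i<N),\qquad u_N=\rho .
\end{equation}
A price change travels along this chain as current does along a ladder of resistors. Node $i$ has conductance $w_i$ to earth, and is joined to node $i+1$ by a resistance $r_i$, where
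\[
w_i=\frac1{ND'(\lambda_i)},\qquad r_i=g_i\,|A'(u_i)| .
\]
The effective conductances to the left and right of a node are given by $L_1=R_N=0$ and
\begin{equation}\label{eq:ladder}
\frac1{L_{i+1}}=r_i+\frac1{L_i+w_i},\qquad \frac1{R_i}=r_i+\frac1{R_{i+1}+w_{i+1}} .
\end{equation}
For $N\ge2$, define
\begin{equation}\label{eq:B}
B_i=\frac{L_i+R_i+w_i}{L_i/\beta_{i-1}+R_i/\beta_i}.
\end{equation}

\begin{lemma}\label{lem:marginal}
Suppose that $N\ge2$ and all servers are used. Let the provider of rank $m$ vary its price $s$ without changing the ranking, and let dots denote derivatives in $s$, one-sided at a tie. Then
\begin{equation}\label{eq:marginal}
\dot d_m=-\frac1{B_m},\qquad \frac{d}{ds}(s\lambda_m)=\frac{B_mh(\lambda_m)-s}{B_mD'(\lambda_m)} .
\end{equation}
Put $y^+=1/\beta_m-1/B_m$ and $y^-=1/\beta_{m-1}-1/B_m$. Then $\dot u_m=-R_my^+$, $\dot u_{m-1}=L_my^-$, and
\begin{equation}\label{eq:spread}
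\begin{aligned}
\dot d_k&=y^+\prod_{i=m}^{k-1}(1-r_iR_i),& \dot u_k&=-R_k\dot d_k&&(k>m),\\
\dot d_k&=y^-\prod_{i=k}^{m-1}(1-r_iL_{i+1}),\quad& \dot u_{k-1}&=L_k\dot d_k&&(k<m).
\end{aligned}
\end{equation}
All factors in the products lie in $(0,1]$.
\end{lemma}

We call a price vector {\bf stationary} if all servers are used, $c_1<\dots<c_N$, and $c_i=B_ih(\lambda_i)$ for every $i$.

\begin{lemma}\label{lem:distinct}
If $N\ge3$, every pure equilibrium is stationary after relabelling. In particular, its prices are all distinct.
\end{lemma}

We next describe the limiting market. For $\pi>0$, define $x_\pi(\beta)\in(0,\mu)$ by $\beta x_\pi^2D'(x_\pi)=\pi$. This function is smooth, with $\partial x_\pi/\partial\pi>0$ and $\partial x_\pi/\partial\beta<0$. Since $\rho<\mu$, exactly one value of $\pi$ satisfies
\begin{equation}\label{eq:pi}
\rho\int_a^b\frac{f(\beta)}{x_\pi(\beta)}\,d\beta=1 .
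\end{equation}
From now on $\pi$ denotes this value, and we put
\[
x=x_\pi,\qquad p(\beta)=\beta h(x(\beta))=\frac{\pi}{x(\beta)},\qquad U^*=\rho\int_a^b\beta D(x(\beta))f(\beta)\,d\beta .
\]
In the limiting market, a server devoted to class $\beta$ carries load $x(\beta)$, charges the Pigouvian toll $p(\beta)$, and earns $\pi$. For example, if $D(\lambda)=\lambda$, then $p(\beta)$ is proportional to $\sqrt\beta$.

\begin{theorem}\label{thm:stationary}
For all sufficiently large $N$ there is exactly one stationary price vector. Uniformly in $i$, it satisfies
\[
\lambda_i=x(\beta_i)+O(1/N),\qquad c_i=p(\beta_i)+O(1/N)=\overline\lambda_iD'(\lambda_i)+O(1/N).
\]
Its social cost is $NU^*(1+O(N^{-2}))$, and no allocation has social cost below $NU^*$.
\end{theorem}

It remains to decide whether this vector is an equilibrium. Define positive functions on $[a,b]$ by
\begin{equation}\label{eq:wr}
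\tau=-\frac{\beta x'}{x}=\frac1{2+xD''(x)/D'(x)},\qquad w=\frac{\rho f}{h(x)},\qquad r=\frac{\tau}{\beta^2w}.
\end{equation}
Let $\phi$ and $\psi$ be the solutions of
\begin{equation}\label{eq:ode}
(y'/r)'=wy
\end{equation}
with $\phi(a)=1$ and $\phi'(a)=\psi'(b)=0$, normalized so that $\phi'\psi-\phi\psi'=r$. Both are positive. Put $\Phi=x\phi$, $\Psi=x\psi$ and $K(\alpha,\beta)=\Phi(\min\{\alpha,\beta\})\,\Psi(\max\{\alpha,\beta\})$. Finally, let
\begin{equation}\label{eq:Gamma}
\Gamma(\alpha,\beta)=\beta K(\alpha,\beta)-\frac12\Bigl(\alpha K(\alpha,\alpha)+\beta K(\beta,\beta)+\int_\alpha^\beta K(t,t)\,dt\Bigr).
\end{equation}
The integral is signed, so it is negative when $\beta<\alpha$. The function $\Gamma$ vanishes on the diagonal and depends only on $D$, $\rho$ and $f$. We can now state our main result.

\begin{theorem}\label{thm:main}
At the stationary price vector, the largest gain in revenue that any provider can obtain by changing its price is $N^{-1}\max\Gamma+O(N^{-2})$. Moreover:
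\begin{enumerate}
\item[(i)] If $\Gamma(\alpha,\beta)<0$ whenever $\alpha\ne\beta$, then for all sufficiently large $N$ the stationary vector is a pure equilibrium, and is the only one up to relabelling.
\item[(ii)] If $\Gamma(\alpha,\beta)>0$ for some $\alpha,\beta$, then for all sufficiently large $N$ there is no pure equilibrium.
\end{enumerate}
\end{theorem}

The theorem replaces a game with $N$ players by an inequality in two variables that does not involve $N$. In several natural cases, this inequality can be decided by hand.

\begin{corollary}\label{cor:exist}
Case (i) of Theorem~\ref{thm:main} holds in each of the following situations.
\begin{enumerate}
\item[(a)] $D$ is affine and $f$ is non-decreasing. This includes every uniform distribution.
\item[(b)] $F$ is the law of $1+\epsilon Y$, where $Y$ has a smooth positive density on $[0,1]$, and $\epsilon>0$ is sufficiently small given $D$, $\rho$ and the law of $Y$.
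\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:trough}
Fix $D$ and $\rho$. Let $f_0$ be a smooth density on $[a,b]$ that is positive at $a$ and $b$ and vanishes on a subinterval. If $f=(1-\epsilon)f_0+\epsilon/(b-a)$ with $\epsilon>0$ sufficiently small, then case (ii) holds.
\end{corollary}

\begin{corollary}\label{cor:mm1}
Let $D(\lambda)=1/(1-\lambda)$, and let $F$ be uniform on $[a,b]$. There are $0<\rho_1\le\rho_2<1$ such that case (i) holds for $\rho<\rho_1$ and case (ii) holds for $\rho>\rho_2$.
\end{corollary}

In both negative results we show that $\Gamma(b,a)>0$. The most expensive provider would gain by cutting its price to that of the cheapest.

The next result does not require a large market.

\begin{theorem}\label{thm:allN}
Let $D$ be affine, and let $F$ be the law of $1+\epsilon Y$, where $Y$ has a smooth positive density on $[0,1]$. There is an $\epsilon_0>0$, depending only on the law of $Y$, such that for every $0<\epsilon<\epsilon_0$ and every $N\ge3$ there is a pure equilibrium with $N$ distinct prices.
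\end{theorem}

Finally, we allow providers to randomize independently over prices in an interval $[0,\bar c]$. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium~\cite{Glicksberg52}, so one exists for every $N$. Let $\nu^*$ be the image under $p$ of the probability measure $\rho f(\beta)\,d\beta/x(\beta)$.

\begin{theorem}\label{thm:mixed}
Fix $\bar c\ge p(b)$, and choose any mixed equilibrium for each $N$. As $N\to\infty$, the empirical distribution of prices converges weakly to $\nu^*$ in probability, and $\mathbb E[\mathcal U]/N\to U^*$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We prove the results in the order in which they were stated. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants. Implied constants never depend on $N$ or on the indices of servers.

\begin{pf}{Lemma~\ref{lem:loads}}
First let $\nu$ be the empirical distribution of some prices, and take a Wardrop equilibrium. A server that costs no more than a used server carries at least as much load. In particular, equal prices give equal loads. Adding the equilibrium conditions of two classes shows that the more sensitive class suffers no more delay, and hence pays no less. So, with $u(s)=N^{-1}\sum_{c_j\le s}\lambda_j$, the customers who pay at most $s$ are those of class below $Q(u(s))$.

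Define $d$ by $d'=-A(u)$, with $d(c_j)=D(\lambda_j)$ at the cheapest server. The class that separates two consecutive used prices is indifferent between them, so $d(c_j)=D(\lambda_j)$ at every used server. Class $b$ does not prefer an unused server, so $d(c_j)\le D(0)$ at such a server. Thus $\lambda_j=\Lambda(d(c_j))$ for all $j$, and \eqref{eq:schedule} holds.

Next, let $(d,u)$ and $(\tilde d,\tilde u)$ solve \eqref{eq:schedule} for an arbitrary $\nu$. Integration by parts gives
\[
\int(d-\tilde d)\bigl(\Lambda(d)-\Lambda(\tilde d)\bigr)\,d\nu=\int_0^{\bar c}(u-\tilde u)\bigl(A(u)-A(\tilde u)\bigr)\,ds .
\]
The left side is non-negative and $A$ is strictly decreasing. Hence $u=\tilde u$ a.e., and $d-\tilde d$ is constant. The constant is zero, because $u(\bar c)=\tilde u(\bar c)>0$ and $\Lambda$ is strictly increasing where it is positive.

All solutions are $(1/a)$-Lipschitz and satisfy $d(0)\ge D(\rho)\ge d(\bar c)$, so they form a relatively compact set. If $\nu_n\to\nu$ weakly and $d_{\nu_n}\to d$ uniformly, then the associated $u_n(s)$ converge to $u(s)$ at $\bar c$ and at every non-atom of $\nu$. So $d$ solves \eqref{eq:schedule} for $\nu$. Empirical distributions are dense, which gives existence for every $\nu$. Uniqueness then gives continuity.
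\end{pf}

\begin{pf}{Lemma~\ref{lem:marginal}}
Write \eqref{eq:wardrop} as $d_i-d_{i+1}=g_iA(u_i)$. Its linearization is
\[
\dot d_{i+1}-\dot d_i=r_i\dot u_i-\dot g_i/\beta_i,\qquad \dot u_i-\dot u_{i-1}=w_i\dot d_i,\qquad \dot u_0=\dot u_N=0,
\]
where $\dot g_{m-1}=1$, $\dot g_m=-1$, and the other $\dot g_i$ vanish. Eliminating from the left with \eqref{eq:ladder} gives $\dot u_{k-1}=L_k\dot d_k$ for $k<m$, and $\dot u_{m-1}=L_m(\dot d_m+1/\beta_{m-1})$. Eliminating from the right gives $\dot u_k=-R_k\dot d_k$ for $k>m$, and $\dot u_m=-R_m(\dot d_m+1/\beta_m)$. The equation $\dot u_m-\dot u_{m-1}=w_m\dot d_m$ now yields $\dot d_m=-1/B_m$. Substituting back gives \eqref{eq:marginal} and \eqref{eq:spread}.

The same elimination shows that the homogeneous system has only the zero solution. So the implicit function theorem applies, and by Lemma~\ref{lem:loads} its solution gives the equilibrium loads for as long as the ranking is preserved. The bounds on the factors follow from \eqref{eq:ladder}.
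\end{pf}

We record two properties of \eqref{eq:ladder} for later use. Each has an analogue for $R_i$. First, with $W_i=\sum_{k<i}w_k$, induction gives
\begin{equation}\label{eq:Lbounds}
\frac{W_i}{1+W_i\sum_{k<i}r_k}\le L_i\le W_i .
\end{equation}
For the lower bound, use the fact that $W\mapsto W/(1+SW)$ is $1$-Lipschitz on $[0,\infty)$ for $S\ge0$. Second, the partial derivatives of $L_{i+1}$ with respect to $L_i+w_i$ and $r_i$ are bounded in absolute value by $1$ and $L_{i+1}^2$. So two ladders with bounded total conductance satisfy
\begin{equation}\label{eq:Llip}
|\tilde L_i-L_i|=O\Bigl(\sum_{k<i}\bigl(|\tilde w_k-w_k|+|\tilde r_k-r_k|\bigr)\Bigr).
\end{equation}

\begin{pf}{Lemma~\ref{lem:distinct}}
A provider that charges zero has load at least $\rho$. By continuity, it can earn positive revenue. Hence all prices and loads are positive in a pure equilibrium.

Suppose that $c_i=c_{i+1}$. Then $r_i=0$, $w_i=w_{i+1}$, $L_{i+1}=L_i+w_i$ and $R_i=R_{i+1}+w_i$. So $B_i$ and $B_{i+1}$ have the same numerator in \eqref{eq:B}, and the denominator of $B_i$ exceeds that of $B_{i+1}$ by
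\[
L_i\Bigl(\frac1{\beta_{i-1}}-\frac1{\beta_i}\Bigr)+R_{i+1}\Bigl(\frac1{\beta_i}-\frac1{\beta_{i+1}}\Bigr).
\]
This is positive because $N\ge3$. Thus $B_i<B_{i+1}$.

Now let $i<k$ be the first and last ranks in a maximal group of tied providers, with price $c$ and load $\lambda$. The first cannot gain by lowering its price, and the last cannot gain by raising it. By \eqref{eq:marginal}, $B_kh(\lambda)\le c\le B_ih(\lambda)$, a contradiction. So the prices are distinct, and \eqref{eq:marginal} gives stationarity.
\end{pf}

\begin{pf}{Theorem~\ref{thm:stationary}}
Define $\lmin<\rho<\lmax$ by $h(\lmin)=ah(\rho)/(2b)$ and $h(\lmax)=2bh(\rho)/a$.

\emph{Step 1: expansions.} Suppose that the loads lie in a fixed compact subset of $(0,\mu)$, so that $\sum_ig_i=O(1)$. Then $w_i\asymp1/N$, and $L_i+R_i\asymp1$ by \eqref{eq:Lbounds}. Since $\beta_{i-1}=Q(u_i-\lambda_i/N)$, we get from \eqref{eq:B} that
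\begin{equation}\label{eq:Bexp}
B_i=\beta_i+\frac1N\cdot\frac{\beta_i/D'(\lambda_i)-L_i\lambda_iQ'(u_i)}{L_i+R_i}+O(N^{-2}).
\end{equation}
Suppose also that $g_i=O(1/N)$ for all $i$. Then $u_i$, $\lambda_i$, $L_i$ and $R_i$ change by $O(1/N)$ from one index to the next. With $\Delta_i=\beta_{i+1}-\beta_i$, it follows that
\begin{equation}\label{eq:steps}
\begin{gathered}
\Delta_i=\frac{\lambda_iQ'(u_i)}N+O(N^{-2}),\qquad B_{i+1}-B_i=\Delta_i+O(N^{-2}),\\
\lambda_i-\lambda_{i+1}=\frac{g_i}{\beta_iD'(\lambda_i)}+O(N^{-2}).
\end{gathered}
\end{equation}
We shall need the form of these remainders. The vector $z_i=(u_i,\lambda_i,Ng_i,L_i,R_i)$ lies in a fixed compact convex set on which $L_i+R_i>0$. Extend $Q$ smoothly to a neighbourhood of $[0,\rho]$. By \eqref{eq:wardrop}--\eqref{eq:B}, all the quantities in \eqref{eq:steps} are smooth functions of $(z_i,1/N)$ near $1/N=0$. By Taylor's theorem, each remainder is $N^{-2}$ times a smooth function of $(z_i,1/N)$.

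\emph{Step 2: existence.} Let $C_0=2\lmax h(\lmax)\max Q'/(aD'(\lmin))$. Let $\mathcal X$ be the compact convex set of vectors $\lambda\in[\lmin,\lmax]^N$ with mean $\rho$ and $0\le\lambda_i-\lambda_{i+1}\le C_0/N$ for all $i$. Each $\lambda\in\mathcal X$ determines the $\beta_i$, $g_i$ and $B_i$ continuously through \eqref{eq:wardrop}--\eqref{eq:B}. For large $N$, Step~1 gives
\[
a\le B_1<\dots<B_N\le2b,\qquad B_{i+1}-B_i\le2\lmax\max Q'/N .
\]
Define $\lambda^+$ as the vector with mean $\rho$ that satisfies
\begin{equation}\label{eq:map}
B_{i+1}h(\lambda^+_{i+1})+\beta_iD(\lambda^+_{i+1})=B_ih(\lambda^+_i)+\beta_iD(\lambda^+_i)\qquad(1\le i<N).
\end{equation}
These equations give each $\lambda_i^+$ as the image of $\lambda_1^+$ under an increasing homeomorphism of $(0,\mu)$. So $\lambda^+$ exists, is unique, and depends continuously on $\lambda$.

Since $B_i$ is strictly increasing in $i$, \eqref{eq:map} shows that $\lambda_i^+$ is strictly decreasing, and hence that $B_ih(\lambda_i^+)$ is strictly increasing. Therefore $ah(\lambda_1^+)\le2bh(\lambda_N^+)$. As $\lambda_1^+>\rho>\lambda_N^+$, all $\lambda_i^+$ lie in $[\lmin,\lmax]$. Also,
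\[
aD'(\lmin)(\lambda_i^+-\lambda_{i+1}^+)\le\beta_i\bigl(D(\lambda_i^+)-D(\lambda_{i+1}^+)\bigr)\le(B_{i+1}-B_i)h(\lmax).
\]
Thus $\lambda^+\in\mathcal X$. Brouwer's theorem gives a fixed point, at which the prices $c_i=B_ih(\lambda_i)$ satisfy \eqref{eq:wardrop} and are stationary.

\emph{Step 3: bounds for an arbitrary stationary vector.} Fix $\rho'\in(\rho,\mu)$. At least a fraction $1-\rho/\rho'$ of the loads are at most $\rho'$, so $W_N$ is bounded away from zero for large $N$. Also $\sum_ir_i=O(c_N)$. By \eqref{eq:Lbounds}, $1/L_N=O(1+c_N)$. Since $\lambda_N\le\rho$,
\[
c_N=B_Nh(\lambda_N)\le bh(\lambda_N)+\frac{b\lambda_N}{NL_N}=bh(\lambda_N)+O\Bigl(\frac{1+c_N}N\Bigr).
\]
So $c_N$ is bounded, and $ah(\lambda_1)\le c_1<c_N\le bh(\lambda_N)+O(1/N)$. As $\lambda_1\ge\rho\ge\lambda_N$, all loads lie in $[\lmin,\lmax]$ for large $N$. Now \eqref{eq:Bexp} gives $0<g_i\le(B_{i+1}-B_i)h(\lambda_i)=O(1/N)$. All of Step~1 therefore applies.

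\emph{Step 4: the limit.} Put $\sigma=1+h'/D'$ and $I_i=\beta_i\lambda_ih(\lambda_i)$, so that $\lambda_i=x_{I_i}(\beta_i)$. Subtract consecutive stationarity conditions, and use \eqref{eq:steps} and the identity $(\lambda h)'=\sigma h$. This gives
\begin{equation}\label{eq:conserved}
\begin{gathered}
\sigma(\lambda_i)g_i=h(\lambda_i)\Delta_i+O(N^{-2}),\\
I_{i+1}-I_i=\lambda_i\bigl(h(\lambda_i)\Delta_i-\sigma(\lambda_i)g_i\bigr)+O(N^{-2})=O(N^{-2}).
\end{gathered}
\end{equation}
The remainders have the form described in Step~1. In particular, $I_i=I_1+O(1/N)$, and
\[
1=\sum_i\frac{u_i-u_{i-1}}{\lambda_i}=\rho\int_a^b\frac{f(\beta)}{x_{I_1}(\beta)}\,d\beta+O(1/N).
\]
Comparison with \eqref{eq:pi} gives $I_1=\pi+O(1/N)$. The stated estimates for $\lambda_i$ and $c_i$ follow, since $B_i$ and $\overline\lambda_i/\lambda_i$ are both $\beta_i+O(1/N)$.

\emph{Step 5: uniqueness.} Take a second stationary vector, marked with tildes, and let
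\[
\epsilon=\max_i|\lambda_i-\tilde\lambda_i|+N\max_i|g_i-\tilde g_i|.
\]
By \eqref{eq:Llip}, $|z_i-\tilde z_i|=O(\epsilon)$. So corresponding remainders in \eqref{eq:steps} and \eqref{eq:conserved} differ by $O(\epsilon N^{-2})$, and $I_i-\tilde I_i=I_1-\tilde I_1+O(\epsilon/N)$. Put $v_i=u_i-\tilde u_i$. The mean value theorem, applied to $x_I(Q(u))$, gives
\[
N(v_i-v_{i-1})=\lambda_i-\tilde\lambda_i=\theta_i(I_i-\tilde I_i)-\theta_i'v_i,\qquad\theta_i,\theta_i'\asymp1 .
\]
Since $v_0=0$, each $v_i$ is a combination of the differences $I_k-\tilde I_k$, $k\le i$, with weights $\asymp1/N$. The condition $v_N=0$ forces $I_1-\tilde I_1=O(\epsilon/N)$. Hence $v_i$ and $\lambda_i-\tilde\lambda_i$ are $O(\epsilon/N)$. By \eqref{eq:steps} and \eqref{eq:conserved}, so is $N(g_i-\tilde g_i)$. Thus $\epsilon=O(\epsilon/N)$, and $\epsilon=0$ for large $N$. The loads determine the stationary prices, so the two vectors coincide.

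\emph{Step 6: welfare.} The function $\lambda\mapsto\beta D(\lambda)+\pi/\lambda$ is minimized at $x(\beta)$. For any allocation that uses $n\le N$ servers,
\[
\mathcal U+n\pi=\sum_{j:\lambda_j>0}\int\Bigl(\beta D(\lambda_j)+\frac\pi{\lambda_j}\Bigr)d\bl_j(\beta)\ge N\rho\int_a^b\Bigl(\beta D(x)+\frac\pi x\Bigr)f\,d\beta=N(U^*+\pi).
\]
Hence $\mathcal U\ge NU^*$. At the stationary vector, $n=N$, and a customer of class $\beta$ uses a server of load $x(\beta)+O(1/N)$. The integrand then exceeds its minimum by $O(N^{-2})$. So $\mathcal U=NU^*+O(1/N)$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:main}}
We begin with some identities. We have $\Phi'\Psi-\Phi\Psi'=x^2r$. So both $(t\Psi)'\Phi+\frac12tx^2r$ and $(t\Phi)'\Psi-\frac12tx^2r$ equal $\frac12(\Phi\Psi+(t\Phi\Psi)')$. For $\alpha\le\beta$, this turns \eqref{eq:Gamma} into
\begin{align}
\Gamma(\alpha,\beta)&=\int_\alpha^\beta\Bigl[(t\Psi)'\bigl(\Phi(\alpha)-\Phi(t)\bigr)-\tfrac12tx^2r\Bigr]dt,\label{eq:up}\\
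\Gamma(\beta,\alpha)&=\int_\alpha^\beta\Bigl[(t\Phi)'\bigl(\Psi(t)-\Psi(\beta)\bigr)-\tfrac12tx^2r\Bigr]dt.\label{eq:down}
\end{align}
In particular, $\Gamma(\alpha,\beta)/|\alpha-\beta|$ extends continuously to the diagonal, where it is negative. The functions $L=\phi'/(r\phi)$ and $R=-\psi'/(r\psi)$ are non-negative and satisfy
\begin{equation}\label{eq:riccati}
L'=w-rL^2,\qquad R'=-w+rR^2,\qquad L(a)=R(b)=0,\qquad \phi\psi=\frac1{L+R}.
\end{equation}
Finally, $\sigma(x)=1/\tau$ and
\begin{equation}\label{eq:pprime}
p'=\tau h(x)=-\beta D'(x)x'=\beta^2\rho fr .
\end{equation}

At the stationary vector, \eqref{eq:steps} and \eqref{eq:conserved} show that
\begin{equation}\label{eq:mesh}
\Delta_i\simeq\frac{x(\beta_i)}{N\rho f(\beta_i)},\qquad g_i\simeq p'(\beta_i)\Delta_i,\qquad w_i\simeq w(\beta_i)\Delta_i,\qquad r_i\simeq r(\beta_i)\Delta_i,
\end{equation}
where $\simeq$ means equality up to $O(N^{-2})$. So \eqref{eq:ladder} is an Euler scheme for \eqref{eq:riccati} with local error $O(N^{-2})$. By Gronwall's inequality, $L_i=L(\beta_i)+O(1/N)$ and $R_i=R(\beta_i)+O(1/N)$.

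Now let provider $j$ move its price from $c_j$ to $s$, and let $\Pi(s)$ be its revenue. Quantities after the move carry tildes and are indexed by rank. The rank of the deviating provider is $m$. We follow $\Pi$ as $s$ moves continuously away from $c_j$.

\emph{Step 1: distant prices.} Let $d_*(s)=D(\pi/s)$ on $[p(a),p(b)]$, and extend $d_*$ by its tangents at the two ends. These have slopes $-1/a$ and $-1/b$. Choose $\bar c>p(b)$ with $d_*(\bar c)<D(0)$. By Theorem~\ref{thm:stationary}, the function $d_\nu$ of the stationary vector converges uniformly to $d_*$ on $[0,\bar c]$. The map in Lemma~\ref{lem:loads} has a compact domain, so it is uniformly continuous. The convergence therefore persists, uniformly in $j$ and $s\in[0,\bar c]$, after one price is changed to $s$. In particular, $\Pi(s)\to s\Lambda(d_*(s))$ uniformly. For large $N$, a provider has no customers at price $\bar c$, and hence none at any higher price.

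The function $s\mapsto D(\pi/s)$ is strictly convex where finite. So $s\Lambda(d_*(s))<\pi$ outside $[p(a),p(b)]$, whereas $\Pi(c_j)\to\pi$. Fix a compact interval $J\subset(0,\bar c)$ that contains $[p(a),p(b)]$ in its interior and on which $d_*>D(0)$. For large $N$, no deviation outside $J$ is profitable. For $s\in J$, all loads stay in a fixed compact subset of $(0,\mu)$.

\emph{Step 2: between the prices of rivals.} For $s\in J$, \eqref{eq:Bexp} gives $y^\pm=O(1/N)$. By Lemma~\ref{lem:marginal}, each rival's load and each $\tilde u_i$ change at rate $O(1/N)$. These quantities are continuous at ties, because tied servers have equal loads. So they stay within $O(1/N)$ of their initial values.

The absolute rates of change of the $\tilde w_i$ and $\tilde r_i$ sum to $O(1)$. By \eqref{eq:Llip}, $\tilde L_m$ and $\tilde R_m$ change at rate $O(1)$ while the ranking is fixed. We can rewrite \eqref{eq:B}, omitting tildes, as
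\begin{equation}\label{eq:y}
y^+=\frac{w_m/\beta_m-L_m(1/\beta_{m-1}-1/\beta_m)}{L_m+R_m+w_m},\qquad
y^-=\frac{w_m/\beta_{m-1}+R_m(1/\beta_{m-1}-1/\beta_m)}{L_m+R_m+w_m}.
\end{equation}
Here $w_m$, $1/\beta_{m-1}-1/\beta_m$ and their derivatives are $O(1/N)$. So $y^+$ changes at rate $O(1/N)$, and hence so does $\tilde B_m$. Put $E(s)=\tilde B_mh(\tilde\lambda_m)-s$. Away from the prices of rivals, \eqref{eq:marginal} gives
\begin{equation}\label{eq:E}
\Pi'(s)=\frac{E(s)}{\tilde B_mD'(\tilde\lambda_m)},\qquad E'(s)=-\sigma(\tilde\lambda_m)+O(1/N)\le-1 .
\end{equation}
By stationarity, $E(c_j)=0$.

\emph{Step 3: passing a rival.} Fix $k>j$. We compute the right limit $E(c_k+)$. For $j\le m<k$, the deviator has rank $m$ while $s\in[c_m,c_{m+1}]$. During this time $\tilde\lambda_i=\lambda_i+O(1/N)$ for every rank $i$. Apart from the gap left by the deviator and the two gaps adjacent to it, each $\tilde g_i$ equals $g_i$ or $g_{i+1}$. So $\tilde w_i$ and $\tilde r_i$ satisfy \eqref{eq:mesh}, except at no more than three indices, where the error is $O(1/N)$. By \eqref{eq:Llip} and the relation $\psi'/\psi=-rR$,
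\[
\tilde L_i=L(\beta_i)+O(1/N),\quad\tilde R_i=R(\beta_i)+O(1/N),\quad\prod_{i=m}^{k-1}(1-\tilde r_i\tilde R_i)=\frac{\psi(\beta_k)}{\psi(\beta_m)}+O(1/N).
\]
From \eqref{eq:y} and \eqref{eq:pprime}, with the functions evaluated at $\beta=\beta_m$,
\[
Np'y^+=p'\phi\psi\Bigl(\frac1{\beta D'(x)}-\frac{Lx}{\beta^2\rho f}\Bigr)+O(1/N)=-\psi\Phi'+O(1/N).
\]
Let $\delta$ be the change in the delay of rival $k$ by the time $s$ reaches $c_k$. Integrating \eqref{eq:spread} over the intervals $[c_m,c_{m+1}]$, whose lengths are given by \eqref{eq:mesh}, we find
\begin{equation}\label{eq:delta}
\delta=\frac{\psi(\beta_k)}N\bigl(\Phi(\beta_j)-\Phi(\beta_k)\bigr)+O(N^{-2}),\qquad \tilde u_k-u_k=-R(\beta_k)\delta+O(N^{-2}).
\end{equation}

At $s=c_k$ the deviator has the same load as rival $k$, and takes over rank $k$. We compare it with provider $k$ before the deviation, for which $B_kh(\lambda_k)=c_k$ exactly. Evaluate all functions at $\beta=\beta_k$. The two loads differ by $\delta/D'(x)+O(N^{-2})$. The coefficient of $1/N$ in \eqref{eq:Bexp} differs by $O(1/N)$, so
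\[
\tilde B_k-B_k=\tilde\beta_k-\beta_k+O(N^{-2})=-\frac{R\delta}{\rho f}+O(N^{-2}).
\]
Consequently, up to $O(N^{-2})$,
\[
E(c_k+)\simeq\delta\Bigl(\frac{\beta h'(x)}{D'(x)}-\frac{h(x)R}{\rho f}\Bigr)=\frac{\beta\delta}\tau(1-\tau-\beta rR)=\frac{\beta\delta}{\tau}\cdot\frac{(\beta\Psi)'}{\Psi}.
\]
Together with \eqref{eq:delta}, this gives
\begin{equation}\label{eq:Ejump}
E(c_k+)=\frac{\beta\,(\beta\Psi)'}{N\tau x}\bigl(\Phi(\beta_j)-\Phi(\beta_k)\bigr)+O(N^{-2}).
\end{equation}
The formula also holds for $k=j$, with no error.

\emph{Step 4: summation.} For $j\le k<N$, we integrate \eqref{eq:E} and use \eqref{eq:pprime}, \eqref{eq:mesh} and \eqref{eq:Ejump}. With the functions again evaluated at $\beta=\beta_k$,
\begin{align*}
\Pi(c_{k+1})-\Pi(c_k)&=\frac1{\beta D'(x)}\Bigl(E(c_k+)\,g_k-\frac{g_k^2}{2\tau}\Bigr)+O(N^{-3})\\
&=\frac{\Delta_k}N\Bigl[(\beta\Psi)'\bigl(\Phi(\beta_j)-\Phi(\beta_k)\bigr)-\tfrac12\beta x^2r\Bigr]+O(N^{-3}).
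\end{align*}
These are the terms of a Riemann sum for \eqref{eq:up}, divided by $N$. Hence
\begin{equation}\label{eq:gain}
\Pi(c_k)-\Pi(c_j)=\frac{\Gamma(\beta_j,\beta_k)}N+O\Bigl(\frac{|k-j|}{N^3}\Bigr).
\end{equation}
Suppose the deviator continues beyond $c_k$ within $J$, without passing another rival. Since $E'\le-1$, its further gain is at most a constant times $E(c_k+)^2$. By \eqref{eq:Ejump} this is $O(|k-j|^2N^{-4})$, which is absorbed in the error term of \eqref{eq:gain}. For $k=j$ there is no gain.

\emph{Step 5: price cuts.} For $k<j$, use the second line of \eqref{eq:spread}. The product there equals $\phi(\beta_k)/\phi(\beta_m)+O(1/N)$, and \eqref{eq:y} gives $Np'y^-=-\phi\Psi'+O(1/N)$. Integrating downwards from $c_j$ to $c_k$, we obtain
\[
\delta\simeq\frac{\phi(\beta_k)}N\bigl(\Psi(\beta_j)-\Psi(\beta_k)\bigr),\qquad \tilde u_k-u_k\simeq\tilde u_{k-1}-u_{k-1}\simeq L(\beta_k)\delta .
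\]
The comparison in Step~3 now gives, at $\beta=\beta_k$,
\[
E(c_k-)\simeq\frac{\beta\delta}\tau(1-\tau+\beta rL)\simeq\frac{\beta\,(\beta\Phi)'}{N\tau x}\bigl(\Psi(\beta_j)-\Psi(\beta_k)\bigr).
\]
So, for $1<k\le j$,
\[
\Pi(c_{k-1})-\Pi(c_k)=\frac{\Delta_{k-1}}N\Bigl[(\beta\Phi)'\bigl(\Psi(\beta_k)-\Psi(\beta_j)\bigr)-\tfrac12\beta x^2r\Bigr]+O(N^{-3}).
\]
By \eqref{eq:down}, the estimate \eqref{eq:gain} holds for $k<j$ as well. The further gain from continuing below $c_k$ is bounded as in Step~4.

\emph{Step 6: conclusion.} The $\beta_i$ form a grid of spacing $\asymp1/N$, and $\Gamma$ is Lipschitz. Maximizing \eqref{eq:gain} over $j$ and $k$ proves the first assertion. In case (ii), the stationary vector is therefore not an equilibrium for large $N$, and by Lemma~\ref{lem:distinct} and Theorem~\ref{thm:stationary} there is no other candidate.

In case (i), compactness and the remark after \eqref{eq:down} give an $\epsilon>0$ with $\Gamma(\beta_j,\beta_k)\le-\epsilon|k-j|/N$. If $k$ is the last rival reached by a deviation within $J$, or $k=j$ if none is reached, then the gain is at most
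\[
|k-j|\bigl(-\epsilon N^{-2}+O(N^{-3})\bigr)\le0
\]
for large $N$. So the stationary vector is an equilibrium. It is unique by Lemma~\ref{lem:distinct} and Theorem~\ref{thm:stationary}.
\end{pf}

\begin{pf}{Corollary~\ref{cor:exist}}
(a) Here $\tau=1/2$, and $tw(t)$ is proportional to $t^{3/2}f(t)$. Put $\xi=L/(tw)$, $\zeta=R/(tw)$ and $\omega=3/2+tf'/f\ge3/2$. By \eqref{eq:riccati},
\[
t\xi'=1-\omega\xi-\tfrac12\xi^2,\qquad t\zeta'=-1-\omega\zeta+\tfrac12\zeta^2,\qquad \xi(a)=\zeta(b)=0 .
\]
Thus $0<\xi<1$ and $\zeta>0$ on $(a,b)$. We also have
\[
t\Phi'/\Phi=\tfrac12(\xi-1),\qquad t\Psi'/\Psi=-\tfrac12(1+\zeta),\qquad tx^2r=\tfrac12\Phi\Psi(\xi+\zeta).
\]
Fix $\alpha<\beta$, and put $P(t)=\beta\Psi(\beta)/(t\Psi(t))-1$ and $T(t)=1-\Psi(\beta)/\Psi(t)$. Both vanish at $\beta$, and
\[
tP'=-\tfrac12(1+P)(1-\zeta),\qquad tT'=-\tfrac12(1-T)(1+\zeta).
\]
After an integration by parts in \eqref{eq:up}, the formulas for $\Gamma$ become
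\begin{align*}
\Gamma(\alpha,\beta)&=\frac14\int_\alpha^\beta\Phi\Psi\,\bigl[2(1-\xi)P-\xi-\zeta\bigr]\,dt,\\
\Gamma(\beta,\alpha)&=\frac14\int_\alpha^\beta\Phi\Psi\,\bigl[2(1+\xi)T-\xi-\zeta\bigr]\,dt .
\end{align*}
We show that both brackets are negative on $(\alpha,\beta)$. The functions $G_1=\zeta-2P$ and $G_2=\zeta-2T$ are non-negative at $\beta$, and satisfy
\[
tG_1'=-\tfrac12(1-\zeta)G_1-(\omega+\tfrac12)\zeta,\qquad tG_2'=\tfrac12(1+\zeta)G_2-(\omega-\tfrac12)\zeta .
\]
Solving backwards from $\beta$ shows that both are positive on $[a,\beta)$.

Next, $G_3=1+\zeta-4T$ is positive at $\beta$. If it had a largest zero below $\beta$, then $G_3'\ge0$ at that point. But $G_2>0$ forces $\zeta>1$ there, and so $tG_3'=\frac12-(\omega-1)\zeta<0$. Hence $G_3>0$ on $[a,\beta]$. The first bracket equals $-(1-\xi)G_1-\xi(1+\zeta)$, and the second equals $-(1-\xi)G_2-\xi G_3$. Both are negative.

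(b) All limits below are uniform on $[1,1+\epsilon]$ as $\epsilon\to0$. We have $x\to\rho$ and $\tau\to\tau_0=1/\sigma(\rho)\in(0,\frac12]$. Writing $D_1=D'(\rho)$, we get $w\sim f/D_1$ and $r\sim\tau_0D_1/f=O(\epsilon)$. By \eqref{eq:riccati}, $L+R\to1/D_1$. Hence $\phi\to1$, $\psi\to D_1$, and $\phi',\psi'\to0$. It follows that
\[
\Phi'\to-\tau_0\rho,\quad\Psi'\to-\tau_0\rho D_1,\quad(t\Phi)'\to(1-\tau_0)\rho,\quad(t\Psi)'\to(1-\tau_0)\rho D_1 .
\]
So, uniformly in $\alpha<\beta$, both \eqref{eq:up} and \eqref{eq:down} have the form
\[
\tfrac12\tau_0\rho^2D_1\Bigl[(1-\tau_0+o(1))(\beta-\alpha)^2-(1+o(1))\int_\alpha^\beta\frac{dt}{f(t)}\Bigr].
\]
By the Cauchy--Schwarz inequality, the integral is at least $(\beta-\alpha)^2$. The expression is therefore negative for small $\epsilon$.
\end{pf}

\begin{pf}{Corollary~\ref{cor:trough}}
For any $f$, we have $x(a)\ge\rho\ge x(b)$ and $p(a)\le p(b)$, so $x$ takes values in $[\lmin,\lmax]$. Hence $w\asymp f$ and $r\asymp1/f$, uniformly in $\epsilon$. On fixed neighbourhoods of $a$ and $b$ we have $w,r\asymp1$. By \eqref{eq:riccati}, $R(a)$ and $L(b)$ are bounded away from zero, so $K(a,a)$ and $K(b,b)$ are bounded.

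On the interval where $f_0$ vanishes, $y=L/\epsilon$ satisfies $y'\le C-y^2/C$ for a constant $C$. So $y$ is bounded on the middle third of that interval, whatever its initial value. The same holds for $R/\epsilon$, arguing from the right. On the middle third, $K(t,t)=x^2/(L+R)$ is therefore at least a constant times $1/\epsilon$. As $\epsilon\to0$,
\[
2\Gamma(b,a)\ge\int_a^bK(t,t)\,dt-aK(a,a)-bK(b,b)\to\infty .
\]
\end{pf}

\begin{pf}{Corollary~\ref{cor:mm1}}
For this delay function,
\[
x(t)=\frac1{1+\sqrt{t/\pi}},\qquad\tau=\frac{1-x}2,\qquad\sqrt\pi=\frac\rho{1-\rho}\int_a^b\sqrt t\,f(t)\,dt .
\]
As $\rho\to0$, the functions $x/\rho$, $\tau$ and $w$ converge uniformly to their counterparts for $D(\lambda)=\lambda$ and $\rho=1$. By \eqref{eq:up}--\eqref{eq:riccati}, so does $\Gamma(\alpha,\beta)/(\rho^2|\alpha-\beta|)$. By Corollary~\ref{cor:exist}(a) and the remark after \eqref{eq:down}, the limit is bounded above by a negative constant. This gives case (i) for small $\rho$.

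Now let $\rho\to1$. Then $\pi\to\infty$, $x\to1$ and $\tau\sim\frac12\sqrt{t/\pi}$, uniformly. Multiplying $w$ by a positive constant, and dividing $r$ by it, only rescales $\Gamma$. Since $w=\rho ftx/\pi$ and $f$ is constant, we may take $w=tx$ and $r=\tau/(t^3x)$. Put $M=(b^2-a^2)/2$. As $r\to0$, \eqref{eq:riccati} gives $R\to(b^2-t^2)/2$, $\Phi\to1$ and $\Psi\to1/M$. Hence
\[
-\Psi'=\Psi\Bigl(\frac\tau t+rR\Bigr)\sim\tau\,\frac{t^2+b^2}{2Mt^3}.
\]
Integrating \eqref{eq:down} by parts, we obtain
\[
\Gamma(b,a)=\int_a^b\Bigl[-\Psi'(t)\bigl(t\Phi(t)-a\Phi(a)\bigr)-\tfrac12tx^2r\Bigr]dt=\frac1{4M\sqrt\pi}\Bigl(\int_a^b\sqrt t\,\frac{H(t)}{t^2}\,dt+o(1)\Bigr),
\]
where $H(t)=(t^2+b^2)(1-a/t)-M$. The function $H$ is increasing, with $H(a)<0$. With $\ell=\ln(b/a)$, direct integration gives
\[
\int_a^b\frac{H(t)}{t^2}\,dt=a(\sinh\ell-\ell)>0 .
\]
So $H$ changes sign at some $t_0\in(a,b)$, and $\sqrt t\,H(t)\ge\sqrt{t_0}\,H(t)$ for all $t$. Thus $\Gamma(b,a)>0$ for $\rho$ close to $1$.
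\end{pf}

\begin{pf}{Theorem~\ref{thm:allN}}
A constant added to $D$ affects no choices. After rescaling, we may take $D(\lambda)=\lambda$ and $\rho=1$. Then $w_i=1/N$, $|A'|\asymp\epsilon$ and $A''=O(\epsilon)$. In this proof, implied constants are independent of $\epsilon$ and of $N\ge3$.

If the prices span a range $O(\epsilon)$, then $\sum_ir_i=O(\epsilon^2)$ and $\beta_i-\beta_{i-1}\asymp\epsilon/N$. By \eqref{eq:Lbounds}, $L_i$ and $R_i$ equal $(i-1)/N$ and $(N-i)/N$ up to factors $1+O(\epsilon^2)$. Hence
\begin{equation}\label{eq:Bnarrow}
B_i=\frac N{(N-1)^2}\bigl((i-1)\beta_{i-1}+(N-i)\beta_i\bigr)+O(\epsilon^2/N).
\end{equation}
From $i$ to $i+1$, the bracket increases by $(i-1)(\beta_i-\beta_{i-1})+(N-i-1)(\beta_{i+1}-\beta_i)$. As $N\ge3$, it follows that $B_{i+1}-B_i\asymp\epsilon/N$.

Apply the map \eqref{eq:map} to the set of load vectors with mean $1$ and $0\le\lambda_i-\lambda_{i+1}\le C_0\epsilon/N$. It reads $\lambda_i^+/\lambda_{i+1}^+=(B_{i+1}+\beta_i)/(B_i+\beta_i)$, so $\lambda_i^+-\lambda_{i+1}^+\asymp\epsilon/N$. Once $\epsilon$ is small given $C_0$, the loads lie in $[\frac12,2]$ and the constants in this estimate do not depend on $C_0$. For a suitable $C_0$, the map therefore preserves the set. A fixed point gives a stationary vector with $g_i\asymp\epsilon/N$ and $c_i=N/(N-1)+O(\epsilon)$.

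Let provider $j$ deviate to $s\ge0$, and use the notation of the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:loads}, one load can exceed another by at most the difference in prices. If $\lambda$ is the least load of a rival, summing over servers gives $N\le N\lambda+O(N\epsilon)+c_N$. So $\lambda\ge\frac12-O(\epsilon)$, and all rivals remain in use. It suffices to consider the interval of prices at which the deviator is also used. On that interval $s=O(1)$, so $\sum_i\tilde r_i=O(\epsilon)$.

By \eqref{eq:Lbounds}, \eqref{eq:y} and Lemma~\ref{lem:marginal}, we have $\tilde B_m=(1+O(\epsilon))N/(N-1)$. Each rival's load changes at rate $(1+O(\epsilon))/N$, and each $\tilde\beta_i$ at rate $O(\epsilon/N)$. By \eqref{eq:Llip}, $\tilde L_m$ and $\tilde R_m$ change at rate $O(\epsilon)$, and hence so does $\tilde B_m$. Thus $E'=-2+O(\epsilon)$ away from the prices of rivals.

When $s$ reaches $c_k$, each $\tilde\beta_i$ has moved by $O(\epsilon^2/N)$. So $\tilde B_k=B_k+O(\epsilon^2/N)$ by \eqref{eq:Bnarrow}. Since $c_k=B_k\lambda_k$, the value of $E$ just after passing $c_k$, in either direction, is
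\[
\tilde B_k\tilde\lambda_k-B_k\lambda_k=\frac{c_k-c_j}{N-1}+O(\epsilon^2/N).
\]

The prices of rivals cut the path from $c_j$ to $s$ into pieces of lengths $t_1,\ldots,t_n$, where $n\le N$. At the start of the first piece, $E=0$. At the start of piece $i>1$, the error above is $O(\epsilon t_{i-1})$, because $t_{i-1}$ is a full gap. Integrating $\Pi'=E/\tilde B_m$ over the pieces gives
\[
\frac N{N-1}\bigl(\Pi(s)-\Pi(c_j)\bigr)\le\frac{1+O(\epsilon)}{N-1}\sum_{i<l}t_it_l-(1-O(\epsilon))\sum_it_i^2 .
\]
Now $\sum_{i<l}t_it_l\le\frac12(N-1)\sum_it_i^2$. The right side is therefore at most $-(\frac12-O(\epsilon))\sum_it_i^2$, and no deviation is profitable for small $\epsilon$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:mixed}}
Pass to a subsequence along which the average of the $N$ mixed strategies converges weakly to some $\nu$. By independence, the empirical distribution of prices converges to $\nu$ in probability. This remains true if any one price is replaced. By Lemma~\ref{lem:loads}, a provider's expected revenue from price $s$ converges to $s\Lambda(d_\nu(s))$, uniformly in $s$ and in the provider. Let $\pi'$ be the maximum of this function on $[0,\bar c]$. It is positive, since $\Lambda(d_\nu(0))\ge\rho$. All providers play best responses, so $\nu$ is supported on the maximizers. Equivalently,
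\begin{equation}\label{eq:envelope}
d_\nu(s)\le D(\pi'/s)\quad\text{on }(0,\bar c],\quad\text{with equality on the support of }\nu .
\end{equation}

For $v\in(0,\rho)$, let $s(v)=\min\{s:u(s)\ge v\}$, with $u$ as in \eqref{eq:schedule}. This point lies in the support of $\nu$. It minimizes $s+Q(v)d_\nu(s)$, whose derivative is $1-Q(v)/Q(u(s))$. By \eqref{eq:envelope}, it also minimizes $s+Q(v)D(\pi'/s)$ over $(0,\bar c]$. The load $\pi'/s(v)$ at this price therefore equals
\[
y(v)=\max\{x_{\pi'}(Q(v)),\,\pi'/\bar c\}.
\]
The measure $\Lambda(d_\nu)\,d\nu$ is the image of Lebesgue measure on $(0,\rho)$ under $s(\cdot)$. So $\nu$ is the image of $dv/y(v)$, and $\int_0^\rho dv/y(v)=1$. This integral is strictly decreasing in $\pi'$. It equals $1$ at $\pi'=\pi$, by \eqref{eq:pi} and because $\pi/\bar c\le x(b)$. Hence $\pi'=\pi$, $s(v)=p(Q(v))$ and $\nu=\nu^*$. The limit does not depend on the subsequence, which proves the first claim.

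For any realized prices, the social cost per server is $\int_0^\rho Q(v)\,d(s(v))\,dv$, where $d$ and $s(\cdot)$ are computed from the empirical distribution. This expression is bounded. As the distribution tends to $\nu^*$, the function $d$ converges uniformly and the quantile function $s(\cdot)$ converges almost everywhere. So the expression tends to $U^*$, and the second claim follows by bounded convergence.
\end{pf}

\section{Summary and Discussion}
\label{sec:summary}

We studied price competition among identical congestible servers whose customers differ in delay sensitivity. With many providers there is only one candidate for a pure equilibrium. It is fully differentiated and nearly Pigouvian, and, apart from a borderline case, the sign of $\Gamma$ decides whether it is an equilibrium. That sign depends on both the distribution of sensitivities and the load. Under a sufficiently high price cap, mixed equilibria approach the optimal distribution of prices in either case.

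Theorem~\ref{thm:main} has two limitations. It is silent when $\Gamma\le0$ everywhere and $\Gamma$ vanishes at some point off the diagonal; there, the next term in the expansion would be needed. It also holds $D$, $\rho$ and $f$ fixed as $N$ grows, and we have not estimated how large $N$ must be. Our only existence result for every $N\ge3$ is Theorem~\ref{thm:allN}. Whether affine delays and an arbitrary uniform distribution give a pure equilibrium for every $N$ remains open.

Some further questions now reduce to the study of \eqref{eq:ode}. We do not know whether one can take $\rho_1=\rho_2$ in Corollary~\ref{cor:mm1}, so that there is a single critical utilization. Nor do we know whether Corollary~\ref{cor:exist}(a) extends to all log-concave densities.

Finally, we assumed that servers are identical, that each provider owns one of them, and that customers cannot balk. The case of providers who own several servers is of particular interest, as it would connect our results with the negative duopoly result of \cite{GMS00}.

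\end{document}
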